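\documentclass[11pt]{article}

\usepackage[a4paper,margin=0.75in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{array}
\usepackage[hidelinks]{hyperref}

\newcommand{\dsC}{\mathbb{C}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\fS}{\mathfrak{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Isotypic Bases for Equivariant Polynomials \\ via Balanced Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

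\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Liu and Kileel that describes a basis for the equivariant polynomial maps on a semisimple complex representation of an arbitrary group.
The existing proof rests on the Cauchy decomposition and on Chevalley's theorem on tensor products, which is usually derived from the theory of reductive algebraic groups.
Our proof assumes neither result.
Its main tool is an inner product satisfying $\sum_s\log(s^*s)=0$, where $s$ runs over finitely many group elements.
Such inner products exist on irreducible representations, pass to tensor products, and split every subrepresentation by Jensen's inequality.
The basis is then obtained from the monomials by two linear changes of coordinates.
The only prerequisites are linear algebra, calculus, and the first facts about representations of finite groups.
\end{abstract}

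\section{Introduction}\label{sec:intro}

Polynomial maps that respect a symmetry are basic objects in invariant theory, and they serve as features in equivariant learning. To compute with them, one needs an explicit basis in each degree.

Fix a group $G$, with no topology or finiteness assumption. All vector spaces and representations that we start from are complex and finite-dimensional. For representations $X$ and $Y$, we identify $Q\in\Hom_G(\Sym^DX,Y)$ with the map $F(x)=Q(x^{\otimes D})$. The maps so obtained are the homogeneous polynomial maps $F\colon X\to Y$ of degree $D$ with
\[
  F(gx)=gF(x)\qquad(g\in G,\ x\in X).
\]
When $X$ is semisimple and $Y$ is irreducible, Liu and Kileel \cite[Theorem~3.4]{LK} construct a basis for this space from tableaux and linear equivariant maps. We restate their result as Theorem~\ref{thm:main}.

Their proof is a chain of isomorphisms with two substantial inputs, both of which are cited. One is the Cauchy decomposition of $\Sym^d(V\otimes W)$. The other is Chevalley's theorem that tensor products of semisimple representations are semisimple. The second is the deeper of the two, and it cannot be bypassed: the basis theorem directly implies Chevalley's theorem for tensor powers of an irreducible representation (Section~\ref{sec:comparison}).

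Our main contribution is a short matrix argument for this step. If $G$ preserves an inner product, then $\log(g^*g)=0$ for all $g$, and semisimplicity follows by taking orthogonal complements. In general no inner product is preserved. However, the averaged condition
\begin{equation}\label{eq:balanced}
  \sum_{s\in S}\log(s^*s)=0,
\end{equation}
for a suitable finite set $S\subset G$, can always be met on an irreducible representation, and it is enough to take orthogonal complements. Because the logarithm turns tensor products into sums, Eq.~\eqref{eq:balanced} passes to tensor products. The idea comes from the theory of harmonic metrics, and the closest earlier work we know is that of Parreau \cite{Parreau}. We have not found the argument below in the literature in this elementary form.

We also replace the chain of isomorphisms with a direct argument about the maps in the theorem. Their building blocks have coordinates that form a basis for \emph{all} polynomials on $X$. Every polynomial map thus has a unique expansion in these blocks, and it is equivariant exactly when its coefficients are.

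Section~\ref{sec:prior} credits the ideas we borrow.
Section~\ref{sec:bases} states and proves the theorem.
Section~\ref{sec:comparison} compares the proof with the existing one, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{sec:proofs} contains the proofs of two lemmas.

\section{Related arguments in prior works}\label{sec:prior}

\begin{example}[Reductive groups]
Chevalley's theorem appears in \cite[p.~88]{Chevalley}. The textbook proof \cite[Theorem~4.12.1]{EGNO}, which is the one cited in \cite{LK}, replaces $G$ by the Zariski closure of its image and shows that the unipotent radical is trivial. It then invokes complete reducibility for reductive groups in characteristic zero, which in turn rests on Weyl's theorem or on compact real forms. Darondeau et al.\ \cite[Appendix~A]{DFK} recently gave an elementary proof of complete reducibility for rational representations of the general linear group.
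\end{example}

\begin{example}[Harmonic metrics]
Corlette \cite{Corlette} and Donaldson \cite{Donaldson} characterize semisimple flat bundles by the existence of a harmonic metric. Parreau \cite[Proposition~18]{Parreau} proves a discrete counterpart using the geometry of nonpositive curvature: an action of a finitely generated group on a symmetric space is completely reducible if and only if its displacement function attains a minimum. The function minimized in Appendix~\ref{sec:proof-exists} is, up to normalization, the square of her displacement function. Lemmas~\ref{lem:exists} and~\ref{lem:split} are therefore a matrix form of her criterion, which we prove without the geometry. Minimizing over an orbit is also the method of Kempf and Ness \cite{KN}. Taking tensor products of distinguished metrics is a standard device for bundles and quivers; see \cite{Simpson,AG} and \cite[Lemma~2.8]{DDR}.
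\end{example}

\begin{example}[Cauchy decomposition]
The Cauchy decomposition \cite[Corollary~2.3.3]{Weyman} is commonly derived from characters, straightening, highest weights, or Schur--Weyl duality; see also \cite{Howe}. Its matrix entry form, Proposition~\ref{prop:entries}, goes back to Schur (see \cite{Green}). Our proof of that proposition trims the classical symmetric group argument to a single statement about the ranks of Young symmetrizers. That statement is Young's, and the row-and-column argument behind it is the usual one, attributed to von Neumann (see \cite[Section~4.2]{FH}).
\end{example}

\section{Isotypic bases for equivariant polynomial maps}\label{sec:bases}

We take for granted Schur's lemma and three facts about a finite group $\Gamma$ \cite[Sections~1.4, 2.5, and~6.2]{Serre}. Its representations are semisimple, it has as many irreducible representations $U$ as conjugacy classes, and the natural map $\dsC[\Gamma]\to\bigoplus_U\End(U)$ is an isomorphism.

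Choose one representation $H_\mu$ from each isomorphism class $\mu$ of irreducible representations of $G$. For semisimple $V$, evaluation gives an isomorphism
\begin{equation}\label{eq:evaluation}
  V\xrightarrow{\ \sim\ }\bigoplus_\mu\Hom\bigl(\Hom_G(V,H_\mu),H_\mu\bigr),
  \qquad v\longmapsto(L\mapsto Lv)_\mu.
\end{equation}
Indeed, the map respects direct sums in $V$, and for irreducible $V$ the claim is Schur's lemma.

\subsection{Balanced inner products}\label{sec:balanced}

For an invertible operator $g$ on a Hermitian space, write $\ell(g)=\log(g^*g)$. Let $S\subset G$ be a finite set with $S=S^{-1}$.

\begin{definition}
A Hermitian inner product on a representation of $G$ is \emph{balanced} if $\sum_{s\in S}\ell(s)=0$.
\end{definition}

\begin{lemma}[Existence]\label{lem:exists}
A representation $V\ne0$ whose only $S$-stable subspaces are $0$ and $V$ has a balanced inner product.
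\end{lemma}
\begin{proof}
Choose the inner product to minimize $\sum_s\tr\bigl(\ell(s)^2\bigr)$. Appendix~\ref{sec:proof-exists} shows that a minimizer exists and is balanced.
\end{proof}

\begin{lemma}[Orthogonal complements]\label{lem:split}
For a balanced inner product, the orthogonal complement of an $S$-stable subspace $W$ is $S$-stable.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto $W$. For each $s\in S$, the singular value decomposition of $s|_W$ gives an orthonormal basis $(w_i)$ of $W$ such that the $sw_i$ are orthogonal. Expand each $w_i$ in eigenvectors of $s^*s$. Jensen's inequality for the logarithm gives
\begin{equation}\label{eq:jensen}
  \tr\bigl(P\ell(s)\bigr)
  =\sum_i\langle\log(s^*s)w_i,w_i\rangle
  \le\sum_i\log\langle s^*sw_i,w_i\rangle
  =2\log\bigl|\det(s|_W)\bigr|,
\end{equation}
with equality only if every $w_i$ is an eigenvector of $s^*s$. Now sum over $S$. The left side sums to zero by balance, and the right side sums to zero because $S=S^{-1}$. So equality holds for each $s$. Hence $s^*W=s^*sW\subset W$, which means that $sW^\perp\subset W^\perp$.
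\end{proof}

\begin{proposition}[Chevalley]\label{prop:semisimple}
If $V_1,\dots,V_n$ are irreducible representations of $G$, then every subrepresentation of $V=V_1\otimes\dots\otimes V_n$ is semisimple.
\end{proposition}
\begin{proof}
Choose a finite $S=S^{-1}$ that has the same linear span as $G$ in $\End(V_1\oplus\dots\oplus V_n\oplus V)$. In $V$ and in each $V_i$, the $S$-stable subspaces are then the subrepresentations. Give each $V_i$ a balanced inner product by Lemma~\ref{lem:exists}. Since
\[
  \ell(a\otimes b)=\ell(a)\otimes1+1\otimes\ell(b),
\]
the product inner product on $V$ is balanced. Apply Lemma~\ref{lem:split} repeatedly to split off irreducible summands.
\end{proof}

\subsection{Polynomials in a matrix}\label{sec:entries}

For a partition $\pi\vdash d$, number the boxes of its diagram $1,\dots,d$ row by row. Let $R_\pi$ and $C_\pi$ be the subgroups of $\fS_d$ preserving each row and each column, respectively. Put
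\[
  r_\pi=\sum_{g\in R_\pi}g,\qquad
  c_\pi=\sum_{g\in C_\pi}\operatorname{sgn}(g)g,\qquad
  e_\pi=c_\pi r_\pi,\qquad
  \bS_\pi(V)=e_\pi V^{\otimes d}.
\]
The empty partition gives $\bS_\emptyset(V)=\dsC$. If $\pi$ has more than $\dim V$ parts, then $\bS_\pi(V)=0$, because $c_\pi$ antisymmetrizes the first column. For a linear map $z\colon M\to H$, let $\bS_\pi(z)\colon\bS_\pi(M)\to\bS_\pi(H)$ be the restriction of $z^{\otimes d}$.

\begin{lemma}[Young]\label{lem:young}
The numbers $n_{\pi U}=\dim e_\pi U$, indexed by partitions $\pi\vdash d$ and irreducible representations $U$ of $\fS_d$, form a permutation matrix.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{sec:proof-young}.
\end{proof}

\begin{proposition}[Schur]\label{prop:entries}
Let $M$ and $H$ be vector spaces, and fix any bases for $\bS_\pi(M)$ and $\bS_\pi(H)$. The entries of the matrices $\bS_\pi(z)$, $\pi\vdash d$, form a basis for the homogeneous polynomials of degree $d$ in $z\in\Hom(M,H)$.
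\end{proposition}
\begin{proof}
The space $E=\Hom_{\fS_d}(M^{\otimes d},H^{\otimes d})$ consists of the symmetric tensors in $\Hom(M,H)^{\otimes d}$. It has a basis of orbit sums of tensor products of matrix units. In this basis, the coordinates of $z^{\otimes d}\in E$ are the monomials of degree $d$ in the entries of $z$, each appearing once.

For any representations $A$ and $B$ of $\fS_d$, restriction is an isomorphism
\begin{equation}\label{eq:restriction}
  \Hom_{\fS_d}(A,B)\xrightarrow{\ \sim\ }\bigoplus_{\pi\vdash d}\Hom(e_\pi A,e_\pi B).
\end{equation}
Indeed, the map respects direct sums, so we may take $A$ and $B$ irreducible. By Schur's lemma and Lemma~\ref{lem:young}, both sides vanish if $A\not\cong B$, and both are spanned by the identity if $A=B$.

For $A=M^{\otimes d}$ and $B=H^{\otimes d}$, Eq.~\eqref{eq:restriction} sends $z^{\otimes d}$ to $(\bS_\pi(z))_\pi$. So the entries in question arise from the monomials by an invertible linear change of coordinates.
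\end{proof}

\subsection{The basis theorem}\label{sec:main}

Let $X$ be semisimple, let $\lambda$ run over its irreducible types, and set $M_\lambda=\Hom_G(X,H_\lambda)$. For $x\in X$, define $x_\lambda\colon M_\lambda\to H_\lambda$ by $x_\lambda(p)=p(x)$. For $T\in\bS_\pi(M_\lambda)$, put
\[
  T(x)=\bS_\pi(x_\lambda)T\in\bS_\pi(H_\lambda).
\]
If $T=e_\pi(p_1\otimes\dots\otimes p_d)$, then $T(x)=e_\pi(p_1(x)\otimes\dots\otimes p_d(x))$. Thus $x\mapsto T(x)$ is equivariant and agrees with the map in \cite[Appendix~A.1]{LK}.

\begin{theorem}[{Isotypic basis \cite[Theorem~3.4]{LK}}]\label{thm:main}
Fix an irreducible representation $H_\nu$ and a degree $D\ge0$. Consider all choices of
\begin{itemize}[leftmargin=2.5em]
  \item degrees $d_\lambda\ge0$ with sum $D$,
  \item partitions $\pi_\lambda\vdash d_\lambda$ of length at most $\min\{\dim H_\lambda,\dim M_\lambda\}$,
  \item constituents $H_{\mu_\lambda}$ of $\bS_{\pi_\lambda}(H_\lambda)$ such that $H_\nu$ is a constituent of $\bigotimes_\lambda H_{\mu_\lambda}$.
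\end{itemize}
For each choice, take
\begin{itemize}[leftmargin=2.5em]
  \item $T_\lambda$ from a fixed basis of $\bS_{\pi_\lambda}(M_\lambda)$,
  \item $L_\lambda$ from a fixed basis of $\Hom_G(\bS_{\pi_\lambda}(H_\lambda),H_{\mu_\lambda})$,
  \item $C$ from a fixed basis of $\Hom_G(\bigotimes_\lambda H_{\mu_\lambda},H_\nu)$.
\end{itemize}
The resulting maps
\begin{equation}\label{eq:Q}
  Q(x^{\otimes D})=C\Bigl(\bigotimes_\lambda L_\lambda(T_\lambda(x))\Bigr)
\end{equation}
are a basis of $\Hom_G(\Sym^DX,H_\nu)$.
\end{theorem}
\begin{proof}
We may drop the conditions on lengths and constituents, since one of the bases is empty whenever a condition fails. Fix coordinates on every $H_\mu$.

First fix $\lambda$. By Proposition~\ref{prop:semisimple}, $\bS_\pi(H_\lambda)$ is semisimple. By Eq.~\eqref{eq:evaluation}, the basis maps $L\colon\bS_\pi(H_\lambda)\to H_\mu$, taken over all $\mu$, therefore form a system of linear coordinates on it. In these coordinates, the column of $\bS_\pi(x_\lambda)$ indexed by $T$ is $(L(T(x)))_L$. By Proposition~\ref{prop:entries}, the coordinates of the vectors $L(T(x))$, over all $\pi,\mu,L,T$, form a basis for the polynomials in $x_\lambda$.

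Next, Eq.~\eqref{eq:evaluation} for $V=X$ says that the entries of the matrices $x_\lambda$ are a system of linear coordinates on $X$. Multiplying bases in these disjoint sets of variables, we find that the coordinates of the equivariant maps
\[
  \Phi_j(x)=\bigotimes_\lambda L_\lambda(T_\lambda(x)),\qquad
  j=(\pi_\lambda,\mu_\lambda,L_\lambda,T_\lambda)_\lambda,\quad\sum_\lambda|\pi_\lambda|=D,
\]
form a basis for the homogeneous polynomials of degree $D$ on $X$.

Hence every homogeneous polynomial map $F\colon X\to H_\nu$ of degree $D$ is uniquely $F=\sum_jC_j\Phi_j$ with linear maps $C_j\colon\bigotimes_\lambda H_{\mu_\lambda}\to H_\nu$. Since
\[
  gF(g^{-1}x)=\sum_j(gC_jg^{-1})\,\Phi_j(x),
\]
uniqueness shows that $F$ is equivariant if and only if every $C_j$ is. Expanding each $C_j$ in the fixed basis finishes the proof.
\end{proof}

\section{Comparison with the existing proof}\label{sec:comparison}

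The proof in \cite[Appendix~B.2]{LK} is brief on the page because its two main inputs are cited. Table~\ref{tab:comparison} compares the arguments with those inputs counted. Everything in its last column is proved here.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.20\textwidth}
>{\raggedright\arraybackslash}p{0.38\textwidth}
>{\raggedright\arraybackslash}p{0.32\textwidth}}
\toprule
Task & Proof in \cite{LK} and its references & This paper\\
\midrule
Split $\bS_\pi(H_\lambda)$
& Zariski closure, unipotent radical, complete reducibility for reductive groups
& One minimization and Jensen's inequality\\[0.4em]
Separate the copies of $H_\lambda$
& Cauchy decomposition, from the representation theory of $\GL_n$
& Restriction to the images of the $e_\pi$, Eq.~\eqref{eq:restriction}\\[0.4em]
Identify the maps $Q$
& Duals of Schur functors, then tracking a tensor and its normalization through the isomorphisms
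& Uniqueness of coefficients\\
\bottomrule
\end{tabular}
\caption{What each proof of Theorem~\ref{thm:main} uses.}
\label{tab:comparison}
\end{table}

We close the comparison by explaining why every proof must accomplish the first task. This observation is not used above. Assume Theorem~\ref{thm:main}, and let $H$ be irreducible. Replace $G$ by $G\times\dsC^\times$, with the second factor scaling $H$. Then $H\not\cong H^*$, and the subrepresentations of $H^{\otimes d}$ are unchanged.

On $X=H^{\oplus d}\oplus(H^*)^{\oplus d}$, expand the invariant $\xi_1(v_1)\cdots\xi_d(v_d)$ in the basis of Eq.~\eqref{eq:Q}, and keep the part that is linear in every $v_i$ and $\xi_i$. This writes the pairing of $v\in H^{\otimes d}$ with $\xi\in(H^*)^{\otimes d}$ as a finite sum of terms $C(Av\otimes B\xi)$, where each $A$ is an equivariant linear map to an irreducible representation. The pairing is nondegenerate, so the maps $A$ have zero common kernel. Thus $H^{\otimes d}$ embeds in a direct sum of irreducible representations, and it is semisimple.

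\section{Conclusion}\label{sec:conclusion}

We proved the isotypic basis theorem for arbitrary groups without algebraic groups, Lie algebras, or the representation theory of $\GL_n$. The argument starts from the monomials, changes coordinates by Eqs.~\eqref{eq:restriction} and~\eqref{eq:evaluation}, and compares coefficients. Balanced inner products supply the semisimplicity that the second change of coordinates requires.

One question is left for future work. Lemma~\ref{lem:split} splits tensor products by orthogonal projections even when $G$ is not compact. Does this lead to a numerically stable way of computing the Clebsch--Gordan data that the algorithms in \cite{LK} take as input?

\begin{thebibliography}{99}
\small

\bibitem{AG}
L.~\'Alvarez-C\'onsul and O.~Garc\'ia-Prada.
Hitchin--Kobayashi correspondence, quivers, and vortices.
arXiv:math/0112161, 2001.

\bibitem{Chevalley}
C.~Chevalley.
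\emph{Th\'eorie des groupes de Lie, tome III}.
Hermann, Paris, 1954.

\bibitem{Corlette}
K.~Corlette.
Flat $G$-bundles with canonical metrics.
\emph{J. Differential Geom.}, 28:361--382, 1988.

\bibitem{DFK}
L.~Darondeau, M.~Florence, and B.~Kolev.
Weyl's polarization in classical invariant theory: a primer, with worked examples.
arXiv:2606.24023, 2026.

\bibitem{DDR}
P.~Das, U.~V. Dubey, and N.~Raghavendra.
Tensor product of representations of quivers.
arXiv:2305.09159, 2023.

\bibitem{Donaldson}
S.~K. Donaldson.
Twisted harmonic maps and the self-duality equations.
\emph{Proc. London Math. Soc.}, 55:127--131, 1987.

\bibitem{EGNO}
P.~Etingof, S.~Gelaki, D.~Nikshych, and V.~Ostrik.
\emph{Tensor Categories}.
American Mathematical Society, 2015.

\bibitem{FH}
W.~Fulton and J.~Harris.
\emph{Representation Theory: A First Course}.
Springer, 1991.

\bibitem{Green}
J.~A. Green.
\emph{Polynomial Representations of $\GL_n$}.
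Lecture Notes in Mathematics 830. Springer, 1980.

\bibitem{Howe}
R.~Howe.
Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond.
In \emph{The Schur Lectures (1992)}, Israel Math. Conf. Proc. 8, pages 1--182, 1995.

\bibitem{KN}
G.~Kempf and L.~Ness.
The length of vectors in representation spaces.
In \emph{Algebraic Geometry}, Lecture Notes in Mathematics 732, pages 233--243. Springer, 1979.

\bibitem{LK}
M.~L. Liu and J.~Kileel.
Equivariant modeling with polynomial features via minimal homogeneous generators.
arXiv:2611.24896, 2026.

\bibitem{Parreau}
A.~Parreau.
Espaces de repr\'esentations compl\`etement r\'eductibles.
arXiv:0906.3750, 2009.

\bibitem{Serre}
J.-P. Serre.
\emph{Linear Representations of Finite Groups}.
Springer, 1977.

\bibitem{Simpson}
C.~T. Simpson.
Higgs bundles and local systems.
\emph{Publ. Math. IH\'ES}, 75:5--95, 1992.

\bibitem{Weyman}
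J.~Weyman.
\emph{Cohomology of Vector Bundles and Syzygies}.
Cambridge University Press, 2003.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:exists}}\label{sec:proof-exists}

Start with any inner product on $V$, and define
\[
  \mathcal E(h)=\sum_{s\in S}\tr\bigl(\ell(hsh^{-1})^2\bigr),\qquad h\in\GL(V).
\]
Scaling $h$ does not change $\mathcal E$, so there is a minimizing sequence with $\|h_k\|=1$. A bound on $\mathcal E(h_k)$ bounds the singular values of each $h_ksh_k^{-1}$. Along a subsequence, we thus have $h_k\to h\ne0$ and $h_ksh_k^{-1}\to s'$ for each $s\in S$. Then $hs=s'h$, so $\ker h$ is $S$-stable and must be zero. Hence $h$ is invertible and minimizes $\mathcal E$. After replacing the inner product by $\langle h\,\cdot,h\,\cdot\rangle$, we may assume that the minimum is at the identity.

Put $Z=\sum_s\ell(s)$, a Hermitian operator. We differentiate $\mathcal E(e^{tZ})$ using the rule
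\[
  \frac{d}{dt}\tr f(A_t)=\tr\bigl(f'(A_t)A_t'\bigr)
\]
for a smooth path of positive definite operators. The rule holds for polynomials $f$ by cyclicity of the trace. It extends to $f(u)=(\log u)^2$ by approximating $f$ and $f'$ uniformly on compact subintervals of $(0,\infty)$.

Fix $s\in S$, and let $A=s^*s$ and $A_t=e^{-tZ}s^*e^{2tZ}se^{-tZ}$. The term of $\mathcal E(e^{tZ})$ indexed by $s$ is $\tr f(A_t)$, and $A_0'=2s^*Zs-ZA-AZ$. Since $A^{-1}s^*=s^{-1}$, the derivative of this term at $t=0$ is
\[
  2\tr\bigl(\ell(s)A^{-1}A_0'\bigr)
  =4\tr\bigl(Z\,s\ell(s)s^{-1}\bigr)-4\tr\bigl(Z\ell(s)\bigr).
\]
Moreover, $s\ell(s)s^{-1}=\log(ss^*)=-\ell(s^{-1})$. Summing over $S=S^{-1}$ gives
\[
  0=\frac{d}{dt}\Big|_{t=0}\mathcal E(e^{tZ})=-8\tr(Z^2).
\]
Therefore $Z=0$. \qed

\subsection{Proof of Lemma~\ref{lem:young}}\label{sec:proof-young}

The matrix $(n_{\pi U})$ is square, because conjugacy classes of $\fS_d$ correspond to partitions. Its rows are nonzero, because the identity has coefficient $1$ in $e_\pi$. Its entries are nonnegative integers, so it suffices to show that $\sum_Un_{\pi U}n_{\sigma U}\le\delta_{\pi\sigma}$. By symmetry, we may assume $\pi\ge\sigma$ lexicographically. From $\dsC[\fS_d]\cong\bigoplus_U\End(U)$ we get
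\begin{equation}\label{eq:gram}
  \sum_Un_{\pi U}n_{\sigma U}=\dim e_\pi\dsC[\fS_d]e_\sigma.
\end{equation}

Suppose that $g\in\fS_d$ and $e_\pi ge_\sigma\ne0$, so that $r_\pi gc_\sigma\ne0$. Let $K_j$ be the image under $g$ of column $j$ of $\sigma$. Each row of $\pi$ meets each $K_j$ at most once. Otherwise, some transposition $t\in R_\pi$ has $g^{-1}tg\in C_\sigma$, and then $r_\pi gc_\sigma=r_\pi tgc_\sigma=-r_\pi gc_\sigma$.

The $\pi_1\ge\sigma_1$ entries of the first row therefore lie in different sets among $K_1,\dots,K_{\sigma_1}$. So $\pi_1=\sigma_1$, and this row meets every $K_j$. Delete its entries and repeat with the next row. We conclude that $\pi=\sigma$, and that row $i$ meets $K_j$ exactly when $j\le\pi_i$.

Consequently, some $r\in R_\pi$ carries column $j$ onto $K_j$ for every $j$. Then $r^{-1}g\in C_\pi$, and so $e_\pi ge_\pi=\pm e_\pi^2$. Thus the space in Eq.~\eqref{eq:gram} is zero if $\pi\ne\sigma$ and is spanned by $e_\pi^2$ if $\pi=\sigma$. \qed

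\end{document}
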